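\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal A}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}\newcommand{\cZ}{\mathcal Z}
\newcommand{\act}{\mathsf A}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\estat}{\epsilon_{\mathrm{stat}}}
\newcommand{\eopt}{\epsilon_{\mathrm{opt}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
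\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Certified Weighted Actor-Critic for Minimax-Optimal\\ Safe Offline Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce CSAC (Certified Safe Actor-Critic), an algorithm for safe offline reinforcement learning (RL) with general function approximation and partial data coverage. For each candidate importance weight, a critic bets against the Bellman flow equation using the value functions \emph{and their squares}. CSAC then chooses among the candidates that survive. Under all-policy value realizability and single-policy weight realizability, we prove the following. $(i)$ CSAC competes with every covered safe policy, without a reference policy or Slater's condition, and its sample complexity does not depend on the size of a policy class. $(ii)$ Its normalized suboptimality and constraint violation are of order $\sqrt{\Gamma\log(|\cF||\cW|)/((1-\gamma)N)}$. Here $\cF$ and $\cW$ are the value and weight classes, $N$ is the sample size, and the coverage coefficient $\Gamma$ is at most $\min\{C_{\ell_\infty},C_{\ell_2}^2/(1-\gamma)\}$. This rate is minimax optimal, and it saves up to a factor $1/(1-\gamma)$ in samples over earlier guarantees. $(iii)$ An oracle-efficient variant retains $(i)$ and has the optimal leading term under $\ell_2$ concentrability. We also close the horizon gap for tabular offline constrained MDPs, and show that realizing only the optimal policy's value functions and weight is not enough for any algorithm.
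\end{abstract}

\section{Introduction}
Safe offline RL asks for a policy that earns high reward and respects cost constraints, using only data collected in advance. It is the natural model when exploration is dangerous. For the same reason, the data cannot be expected to cover every policy, so a useful guarantee should require coverage only of the policy one competes with.

Coverage is measured by the ratio $w^\pi=d^\pi/\mu$ between the occupancy of $\pi$ and the data distribution. Write $V=1/(1-\gamma)$ and normalize returns to $[-1,1]$. Suppose that $\cF$ realizes the value functions of all policies in a class $\Pi$, and that $\cW$ contains the ratio of a given reference policy. The main theorem of \citet{wei} shows that their algorithm WSAC matches the reward of that policy up to
\begin{equation}\label{eq:wsac}
\cO\Big(VC^*_{\ell_2}\sqrt{L/N}+VB_wL/N\Big)+\eopt,\qquad L=\log(|\cF||\Pi||\cW|/\delta),
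\end{equation}
and its cost up to a further term $V/\lambda$. Here $C^*_{\ell_2}$ and $B_w$ bound the weights in $\ell_2(\mu)$ and $\ell_\infty$, $\eopt$ is the regret of a policy optimization oracle, and $\lambda$ is a penalty parameter. \citet{ko} later competed with an unknown optimal safe policy by an oracle-efficient method, assuming Slater's condition and $\ell_\infty$ coverage.

Two statistical questions remain. The first concerns the horizon. Bound \eqref{eq:wsac} needs a number of samples quadratic in $V$, while the tabular lower bound is linear. This gap was left open even for tabular constrained problems \citep{czw}. Moreover, \citet{xi} recently proved that $V^2$ is necessary under Bellman completeness and concentrability, so it is not clear that function approximation permits anything better. The second question concerns $\log|\Pi|$. If the oracle runs $K$ steps of mirror descent, then $\Pi$ must contain its possible iterates. Counting them bounds $\log|\Pi|$ only by about $K\log|\cF|$, while $\eopt$ is of order $K^{-1/2}$. With these estimates \eqref{eq:wsac} gives the rate $N^{-1/4}$. Our contributions are as follows.

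\begin{enumerate}[leftmargin=*]
\item We prove a sample complexity of order $V\Gamma\log(|\cF||\cW|)/\epsilon^2$ against every covered safe policy (Theorem~\ref{thm:main}), with a matching lower bound (Theorem~\ref{thm:lower}). To our knowledge, this is the first bound linear in the horizon for offline RL with general value and weight classes, with or without constraints. The algorithm also has the safe robust policy improvement (SRPI) property (Theorem~\ref{thm:srpi}).
\item We remove $\log|\Pi|$ without losing the rate $1/\sqrt N$. This can be done with online linear optimization oracles alone, and without Slater's condition (Theorem~\ref{thm:oracle}).
\item We close the factor-$V$ gap between the upper and lower bounds of \citet{czw} (Corollary~\ref{cor:tab}).
\item We show that all-policy value realizability cannot be weakened to realizability for the optimal policy alone, whatever the algorithm (Theorem~\ref{thm:single}).
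\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Guarantees under partial coverage for normalized accuracy $\epsilon$. Lower-order terms and logarithms other than class sizes are omitted. For \citet{ko} only the dependence on $\epsilon$ is shown. The last two rows are tabular, have zero violation, and use the Slater margin $\varphi$ and $D=\min\{|\cS||\cA|,|\cS|+m\}$, where $m$ is the number of constraints.}
\begin{tabular}{l|c|c|c|c}
\toprule
Result & Competes with & Coverage & Slater & Samples\\
\midrule
\citet{wei} & given reference policy & $C_{\ell_2}$ & No & $V^2C_{\ell_2}^2\log(|\cF||\cW||\Pi|)/\epsilon^2$\\
\citet{ko} & optimal safe policy & $C_{\ell_\infty}$ & Yes & $\epsilon^{-2}$\\
Theorem~\ref{thm:main} & best covered safe policy & $\Gamma$ & No & $V\Gamma\log(|\cF||\cW|)/\epsilon^2$\\
Theorem~\ref{thm:oracle} & best covered safe policy & $C_{\ell_2}$ & No & $V^2C_{\ell_2}^2\log(|\cF||\cW|)/\epsilon^2$\\
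\midrule
\citet{czw} & optimal safe policy & $C$ & Yes & $V^2CD/(\varphi\epsilon)^2$\\
Corollary~\ref{cor:tab} & optimal safe policy & $C$ & Yes & $VCD/(\varphi\epsilon)^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Offline safe RL:} \citet{le} and \citet{hong} require coverage of all policies. \citet{wei} obtain single-policy coverage by extending the weighted actor-critic of \citet{zhu}. \citet{zhang} use a linear program, with an auxiliary function class and knowledge of the data distribution. The closest later result is that of \citet{ko}, whose Lagrangian, due to \citet{gab}, also underlies our oracle-efficient variant. In the tabular unconstrained case the optimal horizon dependence is known \citep{rash,li}.

\textbf{Techniques we build on:} Testing a weight against value functions is the minimax weight learning of \citet{uehara}; \citet{jiang} turn it into value intervals. Sharp horizon bounds rest on the total variance argument \citep{azar}, and powers of the value function appear in tabular analyses such as \citet{ren}. Clipped density ratios are used by \citet{amortila}, and a verification step by \citet{czw}. Multiplicative weights against a best-responding policy go back to \citet{syed}. \citet{joshi} combine this idea with online-to-batch conversion to learn from contextual-bandit demonstrations without a policy class; see \citet{viano} for value-based imitation with interaction. Our critic update is the Prod algorithm of \citet{cms}. What is new here is the use of squared critics as flow tests, which makes every accepted weight certify its own variance, and the one-pass conversion of a weight into a policy.

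\section{Preliminaries}
\subsection{Constrained Markov Decision Process}
A constrained MDP (CMDP) has a countable state space $\cS$, a finite action space $\cA$, a transition kernel $\cP$, an initial distribution $\rho$ and a discount factor $\gamma\in[0,1)$. Put $\kappa=1-\gamma$ and $V=1/\kappa$. There is a reward $R_0$ and there are costs $R_1,\dots,R_m$, all mapping $\cS\times\cA$ to $[-1,1]$. Policies are stationary. The normalized discounted state-action occupancy of $\pi$ is $d^\pi$, and $J_j(\pi)=\bE_{d^\pi}[R_j]$. Given thresholds $\tau_1,\dots,\tau_m$, a policy is \emph{safe} if $J_j(\pi)\le\tau_j$ for all $j\ge1$. The goal is to maximize $J_0$ over safe policies.

For a bounded $h:\cS\times\cA\to\mathbb R$, let $h(s,\pi)=\sum_a\pi(a|s)h(s,a)$. With $s'\sim\cP(\cdot|s,a)$, the Bellman flow equation reads
\begin{equation}\label{eq:flow}
\kappa\,\bE_\rho[h(s,\pi)]+\bE_{d^\pi}[\gamma h(s',\pi)-h(s,a)]=0 .
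\end{equation}
The Bellman operators are $(\cT_j^\pi f)(s,a)=R_j(s,a)+\gamma\bE[f(s',\pi)\mid s,a]$, with fixed points $Q_j^\pi$. An \emph{average} of policies is always taken state by state, so it is again stationary.

\subsection{Function Approximation}
The learner has a finite class $\cF$ of functions $\cS\times\cA\to[-V,V]$, used for both reward and costs, and a finite class $\cW$ of nonnegative weights. Let $\mu$ be the data distribution and $\|f\|_{2,\nu}^2=\bE_\nu[f^2]$.

\begin{assumption}[Approximate realizability]\label{as:real}
For every $\pi$ in a policy class $\Pi$ and every $j\in\{0,\dots,m\}$, some $f\in\cF$ satisfies $\|f-\cT_j^\pi f\|_{2,\nu}^2\le\epsilon_1$ for both $\nu=\mu$ and $\nu=d^\pi$.
\end{assumption}

\citet{wei} use this inequality for $\mu$ and assume it for the occupancies of all policies in $\Pi$. Bellman completeness is not required. We write
\[
C^*_{\ell_2}=\max_{w\in\cW}\|w\|_{2,\mu},\qquad \eapp=(1+2C^*_{\ell_2})\sqrt{\epsilon_1},
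\]
with $\eapp=0$ when $\epsilon_1=0$.

\subsection{Offline RL}
The dataset $\cD$ consists of $N$ i.i.d.\ tuples $z_t=(s_t^0,s_t,a_t,r_t,s_t')$. Here $(s_t,a_t)\sim\mu$, $s_t'\sim\cP(\cdot|s_t,a_t)$, and $r_t\in[-1,1]^{m+1}$ has conditional mean $(R_j(s_t,a_t))_j$. The state $s_t^0$ is an independent draw from $\rho$. It is free when the initial state is fixed, as in \citet{wei} and \citet{ko}. The distribution $\mu$ is unknown and need not be the occupancy of a policy. Empirical means are written $\bE_\cD$.

When $d^\pi\ll\mu$, let $w^\pi=d^\pi/\mu$, $C^\pi_{\ell_2}=\|w^\pi\|_{2,\mu}$ and $C^\pi_{\ell_\infty}=\|w^\pi\|_\infty$. Weights are only compared on the support of $\mu$. Our rate depends on the following coefficient.

\begin{definition}[Tail concentrability]
$\Gamma^\pi=\min_{c\ge0}\big\{c+V\,\bE_{d^\pi}[(w^\pi-c)_+]\big\}$.
\end{definition}

This is a conditional value at risk \citep{ru}: the mean of $w^\pi$ over the worst-covered fraction $1-\gamma$ of the occupancy of $\pi$.

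\begin{lemma}\label{le:cover}
$(C^\pi_{\ell_2})^2\le\Gamma^\pi\le\min\{C^\pi_{\ell_\infty},\,V(C^\pi_{\ell_2})^2\}$.
\end{lemma}
\begin{proof}
We have $(C^\pi_{\ell_2})^2=\bE_{d^\pi}[w^\pi]$. The lower bound follows from $w^\pi\le c+(w^\pi-c)_+$. For the upper bound take $c=C^\pi_{\ell_\infty}$ or $c=0$.
\end{proof}

\section{Actor-Critic with Squared Flow Tests}
For a $\mu$-integrable weight $u\ge0$, a policy $\pi$ and a bounded $h$, define the \emph{flow residual}
\[
\Phi(u,\pi,h)=\kappa\,\bE_\rho[h(s,\pi)]+\bE_\mu\big[u(s,a)\big(\gamma h(s',\pi)-h(s,a)\big)\big].
\]
It is linear in $h$, affine in $u$, and affine under averaging of policies. It does not decrease if $\pi$ is changed so that every $h(s,\pi)$ increases. By \eqref{eq:flow}, $\Phi(w^\pi,\pi,h)=0$.

Let $\xi=f-\cT_j^\pi f$. By definition $\Phi(u,\pi,f)=\kappa\bE_\rho[f(s,\pi)]-\bE_\mu[u(R_j+\xi)]$, and \eqref{eq:flow} gives $\kappa\bE_\rho[f(s,\pi)]=\bE_{d^\pi}[R_j+\xi]$. Hence
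\begin{equation}\label{eq:value}
J_j(\pi)-\bE_\mu[uR_j]=\Phi(u,\pi,f)+\bE_\mu[u\xi]-\bE_{d^\pi}[\xi].
\end{equation}
So if the residual of $(u,\pi)$ is small on all of $\cF$, then $u$ evaluates the reward and every cost of $\pi$, whether or not $\pi$ is covered. One can list such pairs and pick the best safe one, with no dual variable. A direct implementation has two drawbacks. $1)$ The variance of the estimated residual can be of order $V^2\bE_\mu[u^2]$. $2)$ The search over $\pi$ costs $\log|\Pi|$.

\textbf{Can the variance be controlled for a weight that may be wrong?} The total variance argument applies under the true occupancy of $\pi$. An incorrect weight may instead concentrate on the noisiest transitions. However, the argument uses the flow equation for only one function, the square of the value function, and that single equation can be tested.

Let $\bE^\pi$ denote expectation over $(s,a)\sim\mu$, $s'\sim\cP(\cdot|s,a)$ and $a'\sim\pi(\cdot|s')$. A prime on a function means evaluation at $(s',a')$.

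\begin{lemma}[Self-certifying variance]\label{le:energy}
Let $f\in\cF$, $g=\kappa f$ and $\cE_g=\gamma(g-g')^2+\kappa g^2$. Then $(\gamma h'-h)^2\le\cE_g\le4$ for each $h\in\{g,-g,-g^2/2\}$. Moreover, for every bounded $u\ge0$, every $\pi$ and every $j$, with $\xi=f-\cT_j^\pi f$,
\[
\bE^\pi[u\,\cE_g]\le2\kappa\,\bE_\mu[u(1+|\xi|)]-2\Phi(u,\pi,-g^2/2).
\]
\end{lemma}

The third test thus controls the variance of all three tests, including its own. No higher power is needed.

\textbf{Removing the policy class:} For a fixed weight, the residual is affine in the policy. A critic can therefore run multiplicative weights over the tests while the actor responds greedily. Each policy is chosen before the next sample is read, so no uniform convergence over policies is needed. The average of these policies has the average of their residuals, for all tests at once.

\section{Theoretical Analysis of CSAC}
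\subsection{Main Algorithm}
An \emph{actor} $\act$ maps bounded functions to policies. It \emph{dominates} $\pi$ if $h(s,\act(h))\ge h(s,\pi)$ for all $h$ and $s$. The greedy actor, with ties broken in a fixed order, dominates every policy. The constant actor $\act\equiv\pi$ dominates $\pi$. A \emph{candidate} is a pair $(w,\act)$. Algorithm~\ref{alg} takes a list $\cK$ of candidates, which we choose in one of two ways.

\begin{itemize}[leftmargin=*]
\item \textbf{Greedy mode.} Pair each $w\in\cW$ with the greedy actor, so $|\cK|=|\cW|$. The class $\Pi$ in Assumption~\ref{as:real} must contain the averages of greedy policies that the algorithm can produce, just as it must contain the oracle's iterates for WSAC. Its size is irrelevant, and it may consist of all stationary policies.
\item \textbf{Class mode.} For an arbitrary finite $\Pi$, pair each $w\in\cW$ with each constant actor $\pi\in\Pi$, so $|\cK|=|\cW||\Pi|$. This mode needs no representation assumption beyond those of \citet{wei}.
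\end{itemize}

Given a tolerance $\epsilon\in(0,1]$ and a confidence level $\delta\in(0,1)$, set $\iota=\log\big(|\cK|(6|\cF|+2m+4)/\delta\big)$ and
\begin{equation}\label{eq:par}
b=\frac{\epsilon^2N}{V\iota},\qquad B=\frac b\epsilon,\qquad \eta=\frac1{16B},\qquad \zeta(x)=\frac{bx+Vx(x-b)_+}{B}.
\end{equation}
The test class is $\cH=\bigcup_{f\in\cF}\{\kappa f,\,-\kappa f,\,-(\kappa f)^2/2\}$.

\begin{algorithm}[ht]
\caption{Certified Safe Actor-Critic (CSAC)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} data $\cD$, class $\cF$, candidates $\cK$, thresholds $\tau$, parameters $\epsilon,\delta$.
\For{each $(w,\act)\in\cK$}
\State $u\gets\min\{w,B\}$, and $M_0(h)\gets1$ for all $h\in\cH$.
\For{$t=1,\dots,N$}
\State Actor: $\pi_t\gets\act(h_t)$, where $h_t=\sum_{h\in\cH}M_{t-1}(h)\,h$.
\State Critic: $M_t(h)\gets M_{t-1}(h)\,(1-\eta X_t(h))$ for all $h\in\cH$, where
\Statex \hspace{6em}$X_t(h)=\kappa h(s_t^0,\pi_t)+u(s_t,a_t)\big(\gamma h(s_t',\pi_t)-h(s_t,a_t)\big)$.
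\EndFor
\State Record $\bar\pi=\frac1N\sum_t\pi_t$ and $\hat J_j=\frac1N\sum_tu(s_t,a_t)\,r_{t,j}$ for $j=0,\dots,m$.
\State \emph{Accept} the candidate if $\sum_hM_N(h)\le e^{2\iota}$ and $\bE_\cD[\zeta(u)]\le5\epsilon$.
\EndFor
\State Call an accepted candidate \emph{eligible} if $\hat J_j\le\tau_j+5\epsilon$ for all $j\ge1$.
\State \textbf{Output:} the policy $\hat\pi=\bar\pi$ of an eligible candidate with the largest $\hat J_0$. Abstain if there is none.
\end{algorithmic}
\end{algorithm}

The next lemma is the core of the analysis. It says that accepted candidates are evaluated correctly, and that correct weights are accepted.

\begin{lemma}[Certification]\label{le:cert}
Fix a candidate $(w,\act)$, and use \eqref{eq:par} with any $\iota>0$ for which $b\ge1$. With probability at least $1-(6|\cF|+2m+4)e^{-\iota}$, both of the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
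\item If the candidate is accepted, then $\bE_\mu[u]\le12$, and for all $j$ and $f\in\cF$, with $\xi=f-\cT_j^{\bar\pi}f$,
\[
|J_j(\bar\pi)-\hat J_j|\le134\epsilon+2\bE_\mu[u|\xi|]+\bE_{d^{\bar\pi}}[|\xi|].
\]
\item If $\act$ dominates a policy $\pi$ with $\Gamma^\pi\le b$, $w\le w^\pi$ and $\bE_\mu[w^\pi-w]\le\kappa\epsilon$, then the candidate is accepted and $|\hat J_j-J_j(\pi)|\le5\epsilon$ for all $j$.
\end{enumerate}
\end{lemma}

\subsection{Theoretical Guarantees}
Call a policy $\pi$ \emph{covered} if $w^\pi\in\cW$ and
\[
N\ge\frac{\Gamma^\pi\,\iota}{(1-\gamma)\,\epsilon^2}.
\]
In class mode we also require $\pi\in\Pi$. All remaining proofs are in Appendix~\ref{ap:proofs}. Constants are not optimized.

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumption~\ref{as:real}, run Algorithm~\ref{alg} in either mode with $\epsilon\in[\sqrt{V\iota/N},1]$. With probability at least $1-\delta$, any returned policy satisfies
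\begin{equation}\label{eq:main-c}
J_j(\hat\pi)-\tau_j\le139\epsilon+\eapp\qquad(j=1,\dots,m).
\end{equation}
On the same event, if a covered safe policy exists, then the algorithm does not abstain, and every covered safe policy $\pi$ satisfies
\begin{equation}\label{eq:main-r}
J_0(\pi)-J_0(\hat\pi)\le139\epsilon+\eapp .
\end{equation}
\end{theorem}

\begin{remark}
In the setting of \eqref{eq:wsac}, Lemma~\ref{le:cover} shows that every policy with $w^\pi\in\cW$ meets the sample size condition when
\[
\epsilon=\min\big\{\sqrt{VB_w},\;VC^*_{\ell_2}\big\}\sqrt{\iota/N}.
\]
Up to constants this is never larger than the first term of \eqref{eq:wsac}, and it is smaller by a factor $\sqrt V$ when $B_w$ is of order $(C^*_{\ell_2})^2$. The terms $VB_wL/N$, $\eopt$ and $V/\lambda$ disappear, and in greedy mode so does $\log|\Pi|$. The misspecification term has the same order as in \citet{wei}.
\end{remark}

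\begin{remark}
The algorithm is told the tolerance, but neither the comparator nor any concentrability coefficient. The safety bound \eqref{eq:main-c} needs no coverage assumption. The weights may be unbounded.
\end{remark}

\begin{remark}
There is no conflict with the $\Omega(V^2/\epsilon^2)$ lower bound of \citet{xi}, whose learner is not given a small class containing the optimal ratio. Theorem~\ref{thm:main} shows that the extra factor $V$, which is unavoidable under Bellman completeness, can be avoided under value and weight realizability.
\end{remark}

For finite $\cS$, let $D=\min\{|\cS||\cA|,|\cS|+m\}$. Following \citet{czw}, let $\Pi(C)$ be the set of policies with $\max_{s,a}w^\pi\le C$ and $\sum_{s,a}w^\pi\le DC$.

\begin{corollary}[Tabular CMDPs]\label{cor:tab}
Let $C$ be given, and suppose that $\Pi(C)$ contains a safe policy. For $\alpha\in(0,1]$, $\widetilde\cO(VCD/\alpha^2)$ samples suffice to return, with probability $1-\delta$, a policy with violation at most $\alpha$ and reward within $\alpha$ of the best safe policy in $\Pi(C)$. If some policy in $\Pi(C)$ satisfies all constraints with a known margin $\varphi\in(0,1]$, then $\widetilde\cO(VCD/(\varphi\alpha)^2)$ samples suffice for the same reward guarantee with zero violation.
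\end{corollary}

For unnormalized accuracy $\varepsilon=V\alpha$ and fixed $\varphi$, this is $\widetilde\cO(CD/((1-\gamma)^3\varepsilon^2))$. It matches the lower bound of \citet{czw}, whose upper bound has $(1-\gamma)^{-4}$. The corollary is a statistical statement: its proof enumerates exponentially many candidates.

\subsection{A Safe Robust Policy Improvement}
Given a reference policy $\pref\in\Pi$, add to $\cK$ the candidates that pair each $w\in\cW$ with the constant actor $\pref$. If none of them is accepted, return $\pref$. Otherwise let $\tau_j$ be $5\epsilon$ plus the largest $\hat J_j$ among the accepted ones, and finish Algorithm~\ref{alg} with these thresholds.

\begin{theorem}[SRPI]\label{thm:srpi}
Under Assumption~\ref{as:real}, for any $\epsilon\in[\sqrt{V\iota/N},1]$, with probability at least $1-\delta$,
\[
J_0(\pref)-J_0(\hat\pi)\le278\epsilon+2\eapp,\qquad
J_j(\hat\pi)-J_j(\pref)\le278\epsilon+2\eapp\quad(j\ge1).
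\]
If $\pref$ is covered, then \eqref{eq:main-r} also holds for every covered $\pi$ with $J_j(\pi)\le J_j(\pref)$ for all $j\ge1$.
\end{theorem}

The last statement guarantees an actual gain whenever a sufficiently better policy is covered and is as safe as the reference. Bound \eqref{eq:wsac} guarantees only that little is lost.

\subsection{An Oracle-Efficient Version}
Algorithm~\ref{alg} runs one game per weight. Two passes avoid this enumeration: the first learns a weight, and the second converts it into a policy. Assume here that $C^*_{\ell_2}$ (or an upper bound used in its place) and a bound $B_w$ on the weights are known, and that $\tau_j\in[-1,1]$. Let $N=2n$ and
\[
\iota'=\log\frac{21n(m+1)|\cF||\cW|}{\delta},\qquad
\estat=10VC^*_{\ell_2}\sqrt{\frac{\iota'}n}+\frac{5VB_w\iota'}n .
\]
We use online linear optimization oracles on $\mathrm{conv}(\cW)$, on $\bar\cF=\mathrm{conv}(\cF\cup-\cF)$, and on the probability simplex over $\{0,\dots,m\}$. Each oracle chooses its point from past payoff functions and has average regret at most $\eopt$ over $n$ rounds. Put $\sigma_0=1$, $\sigma_j=-1$ for $j\ge1$, and
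\begin{align*}
\phi(z;w,\pi,f)&=\kappa f(s^0,\pi)+w(s,a)\big(\gamma f(s',\pi)-f(s,a)\big),\\
\ell(z;w,\pi,f,\lambda)&=\phi(z;w,\pi,f)+\textstyle\sum_{j=0}^m\lambda_j\sigma_j\big(w(s,a)r_j-\tau_j\big),
\end{align*}
where $\tau_0$ is a reward target in the grid $\{-1,-1+2/n,\dots,1\}$.

\textbf{Pass 1.} On the first $n$ samples, the oracles choose $w_t$ to maximize, and $f_t$ and $\lambda_t$ to minimize, the payoff $\ell(z_t;w_t,\pi_t,f_t,\lambda_t)$. The policy $\pi_t$ is greedy for $f_t$, and is held fixed in the payoff functions sent to the oracles. The target \emph{passes} if the average payoff is at least $-\estat-\eopt$. By bisection, find a passing target that equals $1$ or whose successor fails, and abstain if the target $-1$ fails. Let $\bar w=\frac1n\sum_tw_t$ for the selected target.

\textbf{Pass 2.} On the other $n$ samples, restart the oracle on $\bar\cF$ with losses $\phi(z_t;\bar w,\pi_t,\cdot)$, where $\pi_t$ is again greedy for $f_t$. Output the average $\hat\pi$ of these $n$ policies.

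\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{as:real} hold for a class $\Pi$ containing the possible outputs, and suppose that some safe policy has its ratio in $\cW$. The procedure makes $\cO(N\log N)$ oracle calls. With probability at least $1-\delta$, for every safe $\pi$ with $w^\pi\in\cW$ and all $j\ge1$,
\[
\max\big\{J_0(\pi)-J_0(\hat\pi),\;J_j(\hat\pi)-\tau_j\big\}\le6(\estat+\eopt)+\eapp .
\]
If the oracles are implemented by Prod, this holds with $\eopt=3\estat$.
\end{theorem}

Compared with \citet{ko}, this needs no Slater condition and no policy optimization oracle, and its leading term uses $\ell_2$ coverage. It uses an online oracle for the critic where they use linear minimization.

\section{Lower Bounds}
\subsection{Optimality of the Rate}
The following is a standard Assouad-type construction, in the spirit of \citet{rash}. We include it to check that the hard instances satisfy our assumptions.

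\begin{theorem}\label{thm:lower}
Let $\gamma\ge1/2$, $C\ge2$, and let $k,N\ge1$ be integers. There is a family of CMDPs with common classes satisfying $|\cF|\le2^k+1$ and $|\cW|\le2^k$, with the following properties. In each instance, $\mu$ is the occupancy of a policy, Assumption~\ref{as:real} holds for all policies with $\epsilon_1=0$, and an optimal safe policy $\pi^*$ has $w^{\pi^*}\in\cW$, $C^{\pi^*}_{\ell_\infty}\le C$ and $(C^{\pi^*}_{\ell_2})^2\le2+C/V$. Every learner has, on some instance, with probability at least $1/16$,
\[
J_0(\pi^*)-J_0(\hat\pi)\ge\tfrac1{128}\min\big\{1,\sqrt{VCk/N}\big\}.
\]
\end{theorem}

Since $\Gamma^{\pi^*}\le C$, Theorem~\ref{thm:main} in greedy mode is optimal up to a constant for fixed $m$ and fixed $\delta<1/16$. For $C\ge V$ we have $VC\ge V^2(C^{\pi^*}_{\ell_2})^2/3$. So the leading term of Theorem~\ref{thm:oracle} is optimal, up to logarithms, among bounds stated in terms of $C_{\ell_2}$.

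\subsection{Single-Policy Value Realizability Is Not Enough}
Particular saddle-point and pessimistic methods are known to fail when only the optimal value function and weight are realizable \citep{zhan,cj,ko}. \citet{ko} ask whether their all-policy assumption can be weakened. The next result rules out the most natural weakening for every algorithm. Its proof hides a subset of states, as do \citet{foster} and \citet{lsw}; here the learner is also given the optimal weight in a class of size three.

\begin{theorem}\label{thm:single}
For every $\gamma\in(0,1)$ and $N\ge1$ there is a family of CMDPs with $m=1$ and $\tau_1=0$, and common classes with $|\cF|\le6$ and $|\cW|=|\Pi|=3$, with the following properties. In each instance, an optimal safe $\pi^*\in\Pi$ has $Q_0^{\pi^*},Q_1^{\pi^*}\in\cF$, $w^{\pi^*}\in\cW$ and $C^{\pi^*}_{\ell_\infty}\le12$. Every learner has, on some instance,
\[
\bE[J_0(\pi^*)-J_0(\hat\pi)]=\bE[J_1(\hat\pi)]\ge\gamma^3/4 .
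\]
\end{theorem}

The data distribution in this family is not the occupancy of a policy. Our upper bounds allow such distributions.

\section{Conclusion}
We determined the minimax rate of safe offline RL under all-policy value realizability and single-policy weight realizability. Testing the flow equation on squared critics gives the optimal horizon dependence, and a greedy one-pass actor removes the size of the policy class. The results are theoretical, and we report no experiments. It remains open whether an oracle-efficient algorithm attains the rate $\sqrt{V\Gamma/N}$, and whether Theorem~\ref{thm:single} has an analogue for data generated by a behavior policy.

\appendix
\section*{\centering Supplementary Material}
\section{Auxiliary Lemmas}
We write $\bE_{t-1}$ for expectation given the first $t-1$ samples.

\begin{lemma}\label{le:conc}
Let $Y_1,\dots,Y_n$ be adapted and let $\iota>0$. Each of the following holds with probability at least $1-e^{-\iota}$.
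\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $|Y_t|\le1$, then $\sum_tY_t\le\sum_t\bE_{t-1}[Y_t+Y_t^2]+\iota$. For $Y_t\in[0,1]$ this gives $\sum_tY_t\le2\sum_t\bE_{t-1}Y_t+\iota$.
\item If $Y_t\in[0,1]$, then $\sum_t\bE_{t-1}Y_t\le2\sum_tY_t+2\iota$.
\item If $|Y_t|\le1/2$, then $-\sum_t\log(1-Y_t)\le\sum_t\bE_{t-1}[Y_t+2Y_t^2]+\iota$.
\item If $|Y_t|\le G$ and $\bE_{t-1}Y_t^2\le v^2$, then $\frac1n\sum_t(Y_t-\bE_{t-1}Y_t)\le2v\sqrt{\iota/n}+G\iota/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $e^{U_t}\le1+U_t'$, then $\bE_{t-1}e^{U_t}\le\exp(\bE_{t-1}U_t')$. So $\exp\sum_t(U_t-\bE_{t-1}U_t')$ has mean at most one, and Markov's inequality applies. Parts (i)--(iii) follow from $e^y\le1+y+y^2$, $e^{-y}\le1-y/2$ and $(1-y)^{-1}\le1+y+2y^2$ on the respective ranges. For (iv), apply (i) to $\theta Y_t$ with $\theta=\min\{1/G,\sqrt{\iota/n}/v\}$.
\end{proof}

\begin{lemma}[Prod; \citealp{cms}]\label{le:prod}
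Suppose that $K$ experts have payoffs $x_{t,i}$ with $|\eta x_{t,i}|\le1/2$. Mixing them with weights proportional to $\prod_{t'<t}(1+\eta x_{t',i})$ has total regret at most $(\log K)/\eta+\eta\sum_tx_{t,i}^2$ against each expert $i$.
\end{lemma}

\section{Missing Proofs}\label{ap:proofs}
\subsection{Proof of Lemma \ref{le:energy}}
\begin{proof}
Since $|g|\le1$, we have $\cE_g\le4$. Each of the three tests is $h=\psi(g)$, where $\psi$ is $1$-Lipschitz on $[-1,1]$ and $\psi(0)=0$. As $\gamma+\kappa=1$, convexity gives
\[
(\gamma h'-h)^2=\big(\gamma(h'-h)-\kappa h\big)^2\le\gamma(h'-h)^2+\kappa h^2\le\cE_g .
\]
Expanding the squares shows that
\[
\cE_g=2g(g-\gamma g')+(\gamma g'^2-g^2).
\]
Multiply by $u$ and take $\bE^\pi$. Given $(s,a)$, the mean of $g-\gamma g'$ is $\kappa(R_j+\xi)$. So the first term contributes at most $2\kappa\bE_\mu[u(1+|\xi|)]$. The second contributes $\Phi(u,\pi,g^2)-\kappa\bE_\rho[(g^2)(s,\pi)]\le-2\Phi(u,\pi,-g^2/2)$.
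\end{proof}

\subsection{Proof of Lemma \ref{le:cert}}
\begin{proof}
From \eqref{eq:par} we have
\[
1\le b\le B,\qquad \frac{VB\iota}N=\epsilon,\qquad \frac{\iota}{\eta N}=16\kappa\epsilon,\qquad 4\eta=\frac\epsilon{4b}.
\]
For $h\in\cH$ we have $|\eta X_t(h)|\le3/16$, so every $M_t(h)$ is positive. Write $\zeta=\zeta(u)$. Since $u^2\le bu+u(u-b)_+$ and $u\le B$, we have $u^2/B\le\zeta\le VB$. The policy $\pi_t$ depends only on the first $t-1$ samples. Hence $\bE_{t-1}X_t(h)=\Phi(u,\pi_t,h)$, and the average of these means is $\Phi(u,\bar\pi,h)$.

\emph{Step 1: concentration.} Apply Lemma~\ref{le:conc}(i) and (ii) to $\zeta/(VB)$, part (i) to $\pm ur_j/B$, and part (iii) to $\eta X_t(h)$. Outside an event of probability $(3|\cF|+2m+4)e^{-\iota}$, for all $j$ and all $h\in\cH$,
\begin{gather}
\bE_\cD\zeta\le2\bE_\mu\zeta+\epsilon,\qquad \bE_\mu\zeta\le2\bE_\cD\zeta+2\epsilon,\label{eq:c1}\\
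|\hat J_j-\bE_\mu[uR_j]|\le\bE_\mu[u^2]/B+B\iota/N\le\bE_\mu\zeta+\epsilon,\label{eq:c2}\\
-\Phi(u,\bar\pi,h)\le\frac{\log M_N(h)+\iota}{\eta N}+\frac{2\eta}N\sum_t\bE_{t-1}[X_t(h)^2].\label{eq:c3}
\end{gather}

\emph{Step 2: part (a).} Suppose that the candidate is accepted. Then \eqref{eq:c1} gives $\bE_\mu\zeta\le12\epsilon$, that is,
\begin{equation}\label{eq:tail}
b\,\bE_\mu[u]+V\,\bE_\mu[u(u-b)_+]\le12b .
\end{equation}
In particular $\bE_\mu[u]\le12$. Take any $j$ and $f\in\cF$. The choice may depend on the data, because \eqref{eq:c3} holds for all tests. Put $g=\kappa f$, $\beta=\bE_\mu[u|\xi|]$ and
\[
\Lambda=\max\big\{-\Phi(u,\bar\pi,h):h\in\{g,-g,-g^2/2\}\big\}\ \ge\ |\Phi(u,\bar\pi,g)| .
\]
For each of these three tests, Jensen's inequality and Lemma~\ref{le:energy} give $\bE_{t-1}[X_t(h)^2]\le2\kappa^2+2\bE^{\pi_t}[u^2\cE_g]$. The right side is affine in $\pi_t$. Acceptance gives $\log M_N(h)\le2\iota$. So \eqref{eq:c3} yields
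\begin{equation}\label{eq:self1}
\Lambda\le48\kappa\epsilon+\frac\epsilon{4b}\Big(\kappa^2+\bE^{\bar\pi}[u^2\cE_g]\Big).
\end{equation}
In the other direction, Lemma~\ref{le:energy} and \eqref{eq:tail} give
\begin{align}
\bE^{\bar\pi}[u^2\cE_g]&\le b\,\bE^{\bar\pi}[u\,\cE_g]+4\bE_\mu[u(u-b)_+]\notag\\
&\le2\kappa b\,\bE_\mu[u]+4\bE_\mu[u(u-b)_+]+2\kappa b\beta+2b\Lambda\notag\\
&\le48\kappa b+2\kappa b\beta+2b\Lambda .\label{eq:self2}
\end{align}
Substitute \eqref{eq:self2} into \eqref{eq:self1}, and use $\epsilon,\kappa\le1\le b$ and $\Lambda\ge0$. This gives $\Lambda\le60.25\,\kappa\epsilon+\kappa\beta/2+\Lambda/2$. Therefore
\[
|\Phi(u,\bar\pi,f)|\le V\Lambda\le121\epsilon+\beta .
\]
By \eqref{eq:value}, $|J_j(\bar\pi)-\bE_\mu[uR_j]|\le121\epsilon+2\beta+\bE_{d^{\bar\pi}}|\xi|$. By \eqref{eq:c2}, $|\hat J_j-\bE_\mu[uR_j]|\le13\epsilon$. This proves (a).

\emph{Step 3: part (b).} Whether such a policy $\pi$ exists does not depend on the data. Suppose that it does. The minimizer $c$ in the definition of $\Gamma^\pi$ is at most $b$, so $V\bE_\mu[w^\pi(w^\pi-b)_+]\le b$. Since $u\le w^\pi$, it follows that $\bE_\mu\zeta\le2b/B=2\epsilon$. By \eqref{eq:c1}, $\bE_\cD\zeta\le5\epsilon$.

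For $x\ge0$ we have $(x-B)_+\le x(x-b)_+/B$. Thus
\[
\bE_\mu|w^\pi-u|\le\bE_\mu[w^\pi-w]+\bE_\mu[(w^\pi-B)_+]\le\kappa\epsilon+\kappa b/B=2\kappa\epsilon .
\]
With \eqref{eq:c2}, this gives $|\hat J_j-J_j(\pi)|\le3\epsilon+2\kappa\epsilon\le5\epsilon$. With \eqref{eq:flow}, it gives $\Phi(u,\pi,h)\ge-4\kappa\epsilon\|h\|_\infty$ for all bounded $h$.

It remains to bound $Z_t=\sum_hM_t(h)$. By linearity $Z_t=Z_{t-1}-\eta X_t(h_t)$, and $\|h_t\|_\infty\le Z_{t-1}$. Because $\act$ dominates $\pi$,
\[
\bE_{t-1}X_t(h_t)=\Phi(u,\pi_t,h_t)\ge\Phi(u,\pi,h_t)\ge-4\kappa\epsilon Z_{t-1}.
\]
Hence $\bE Z_N\le3|\cF|\exp(4\eta\kappa\epsilon N)=3|\cF|e^{\iota/4}$. By Markov's inequality, $Z_N\le e^{2\iota}$ outside a further event of probability at most $3|\cF|e^{-\iota}$, and this event does not depend on $\pi$. Both acceptance conditions then hold.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
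\begin{proof}
The range of $\epsilon$ ensures $b\ge1$. By a union bound, Lemma~\ref{le:cert} holds for all candidates with probability at least $1-\delta$. In both modes $\bar\pi\in\Pi$. Choose $f$ by Assumption~\ref{as:real} and apply the Cauchy--Schwarz inequality. Every accepted candidate then satisfies
\begin{equation}\label{eq:sound}
|J_j(\bar\pi)-\hat J_j|\le134\epsilon+\eapp\qquad(j=0,\dots,m).
\end{equation}
Together with eligibility, this proves \eqref{eq:main-c}.

Let $\pi$ be covered and safe. Then $\Gamma^\pi\le b$, and $\cK$ contains a candidate $(w^\pi,\act)$ whose actor dominates $\pi$. By Lemma~\ref{le:cert}(b), this candidate is eligible and has $\hat J_0\ge J_0(\pi)-5\epsilon$. The selected candidate has an estimate at least as large, so \eqref{eq:sound} gives \eqref{eq:main-r}.
\end{proof}

\subsection{Proof of Corollary \ref{cor:tab}}
\begin{proof}
Occupancies of stationary policies are exactly the nonnegative solutions of the $|\cS|$ flow equations \citep{altman}. So the ratios of the safe policies in $\Pi(C)$ form a polytope, with coordinates indexed by the support of $\mu$. It is defined by $0\le w\le C$ and $|\cS|+m+1$ further linear constraints. Let $w^*$ be a vertex that maximizes the reward. At most $|\cS|+m+1$ of its coordinates lie strictly between $0$ and $C$, and at most $D$ equal $C$. Its support therefore has size at most $\min\{|\cS||\cA|,|\cS|+m+1+D\}\le2D+1$. Enlarge the support to a set of at most $4D$ pairs that contains a pair at every state. Some policy $\pi^*$ with ratio $w^*$ plays only pairs in this set.

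List every $\cZ\subseteq\cS\times\cA$ of size at most $4D$ that contains a pair at every state. For each $\cZ$, list every weight supported on $\cZ$ with values in $\kappa\epsilon\mathbb Z\cap[0,C]$. Pair it with the actor that is greedy among the actions allowed by $\cZ$. Give this candidate its own class $\cF_\cZ$, consisting of the functions supported on $\cZ$ with values in $\epsilon\mathbb Z\cap[-V,V]$. Lemma~\ref{le:cert} concerns one candidate at a time. So it holds for all of them with probability $1-\delta$, for some
\[
\iota=\cO\big(D\log(2|\cS||\cA|CV/\epsilon)+\log((m+1)/\delta)\big),
\]
provided that $N\ge VC\iota/\epsilon^2$, which gives $b\ge C\ge1$.

For an accepted candidate, let $f\in\cF_\cZ$ round $Q_j^{\bar\pi}$ toward zero on $\cZ$. Since $\bar\pi$ plays only in $\cZ$, we have $|\xi|\le2\epsilon$ on $\cZ$. Both $u\mu$ and $d^{\bar\pi}$ are supported on $\cZ$, and $\bE_\mu[u]\le12$. So part (a) gives $|J_j(\bar\pi)-\hat J_j|\le184\epsilon$. Rounding $w^*$ down gives a candidate to which part (b) applies with $\pi=\pi^*$. As in the proof of Theorem~\ref{thm:main}, the violation and the reward gap are at most $189\epsilon$. Take $\epsilon=\alpha/189$.

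For zero violation, mix the best safe occupancy with the strictly safe one, giving weight $\alpha/3$ to the latter. The mixture corresponds to a policy in $\Pi(C)$, has margin $\alpha\varphi/3$, and loses at most $2\alpha/3$ in reward. Apply the first claim with thresholds $\tau_j-\alpha\varphi/3$ and accuracy $\alpha\varphi/3$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:srpi}}
\begin{proof}
Work on the event from the proof of Theorem~\ref{thm:main}, for the enlarged list. That event does not depend on the thresholds. If no reference candidate is accepted, then $\hat\pi=\pref$ and the two bounds are trivial. Otherwise \eqref{eq:sound} gives $\tau_j\le J_j(\pref)+139\epsilon+\eapp$, and \eqref{eq:main-c} proves the cost bound. Every accepted reference candidate is eligible, so two uses of \eqref{eq:sound} give $J_0(\hat\pi)\ge J_0(\pref)-268\epsilon-2\eapp$.

If $\pref$ is covered, then Lemma~\ref{le:cert}(b) shows that a reference candidate is accepted and that $\tau_j\ge J_j(\pref)$. Every policy whose costs are at most those of $\pref$ is then safe, and \eqref{eq:main-r} applies.
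\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}
\begin{proof}
Let $\pi^*$ be a best safe policy with $w^*=w^{\pi^*}\in\cW$, and put $\epsilon'=\estat+\eopt$. Since $\cW$ contains a ratio, $B_w\ge1$ and $C^*_{\ell_2}\ge1$. Both $|\phi|$ and $|\ell|$ are at most $2+3Vw(s,a)$. For predictable arguments they are thus bounded by $G=5VB_w$, with conditional second moments at most $v^2$, where $v=5VC^*_{\ell_2}$. By Lemma~\ref{le:conc}(iv), each one-sided comparison below between an empirical average and its conditional mean costs $\estat$, and fails with probability at most $e^{-\iota'}$. For Pass 1 we require these comparisons at every grid target.

\emph{Pass 1.} Suppose $\tau_0\le J_0(\pi^*)$. Greediness gives $\Phi(w^*,\pi_t,f_t)\ge\Phi(w^*,\pi^*,f_t)=0$. Also $\sigma_j(J_j(\pi^*)-\tau_j)\ge0$ for all $j\ge0$. So $\ell(z_t;w^*,\pi_t,f_t,\lambda_t)$ has nonnegative conditional mean. By concentration and the regret bound of the weight oracle, this target passes. Hence the selected target satisfies $\tau_0\ge J_0(\pi^*)-2/n\ge J_0(\pi^*)-\epsilon'$.

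For the selected target let $c_j=\sigma_j(\bE_\mu[\bar wR_j]-\tau_j)$. The payoff is the sum of a term in $f$ and a term in $\lambda$, so the regrets of the two minimizing oracles add. Compare them with $f\in\cF\cup-\cF$ and the $j$th vertex of the simplex, and apply concentration:
\[
\frac1n\sum_t\Phi(w_t,\pi_t,f)+c_j\ge-\epsilon'-2\eopt-\estat\ge-3\epsilon' .
\]
By linearity this extends to all $f\in\bar\cF$. Replacing each $\pi_t$ by the greedy policy $\pi_f$ of $f$ cannot decrease the left side. Since $\Phi$ is affine in the weight,
\begin{equation}\label{eq:pass1}
\Phi(\bar w,\pi_f,f)\ge-c_j-3\epsilon'\qquad\text{for all }f\in\bar\cF\text{ and all }j .
\end{equation}

\emph{Pass 2.} Condition on the first half of the data. For $f\in\cF\cup-\cF$, concentration, the regret bound and \eqref{eq:pass1} give
\begin{align*}
\Phi(\bar w,\hat\pi,f)&\ge\frac1n\sum_t\phi(z_t;\bar w,\pi_t,f)-\estat
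\ge\frac1n\sum_t\phi(z_t;\bar w,\pi_t,f_t)-\epsilon'\\
&\ge\frac1n\sum_t\Phi(\bar w,\pi_t,f_t)-2\epsilon'\ge-c_j-5\epsilon' .
\end{align*}
Take $f$ to be $\sigma_j$ times the function that Assumption~\ref{as:real} provides for $(\hat\pi,j)$. Then \eqref{eq:value} yields $\sigma_j(J_j(\hat\pi)-\tau_j)\ge-5\epsilon'-\eapp$ for every $j\ge0$. With the lower bound on $\tau_0$, this proves the claim.

\emph{Prod.} Use the experts $\cW$, $\cF\cup-\cF$ and $\{0,\dots,m\}$, with step size $\iota'/(2n\estat)\le1/(2G)$. By Lemma~\ref{le:conc}(i), the average squared payoff of a given expert is at most $2v^2+G^2\iota'/n$, except with probability $e^{-\iota'}$. Lemma~\ref{le:prod} then bounds the average regret by
\[
2\estat+\frac{2v^2\iota'/n+(G\iota'/n)^2}{2\estat}\le3\estat .
\]

Finally, there are $n+2$ possible runs: one for each target, and Pass 2. Each uses at most $1+2|\cF|(m+1)$ comparisons and $|\cW|+2|\cF|+m+1$ bounds on squared payoffs. The total is at most $21n(m+1)|\cF||\cW|$, so the failure probability is at most $\delta$. Bisection executes $\cO(\log N)$ runs.
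\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $\alpha=\frac18\min\{1,\sqrt{VCk/N}\}$, and index the instances by $\theta\in\{\pm1\}^k$. The initial state is uniform on $x_1,\dots,x_k$, and the actions are $-1,0,1$. From $(x_i,a)$ the process moves to an absorbing state $y_1$ with probability $\frac12+\alpha a\theta_i$, and otherwise to an absorbing state $y_0$. The reward is $1$ at $y_1$ and $0$ elsewhere. Costs and thresholds are zero. The function $Q_0^\pi$ does not depend on $\pi$, so the $2^k$ such functions and the zero function form a realizing class.

The behavior policy plays each of $\pm1$ with probability $1/C$ at the states $x_i$, and plays $0$ in all other cases. Thus $\mu(x_i,\pm1)=\kappa/(kC)$ and $\mu(y_0,0)=\mu(y_1,0)=\gamma/2$ for every $\theta$. Let $\pi^*$ play $\theta_i$ at $x_i$ and $0$ elsewhere, and let $\cW$ collect the ratios of these $2^k$ policies. The ratio $w^{\pi^*}$ equals $C$ on a set of $d^{\pi^*}$-measure $\kappa$, and is at most $1+2\alpha\le2$ elsewhere. This gives both coverage bounds.

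The reward gap of a policy $\hat\pi$ is at most $2\gamma\alpha$ and at least $\frac{\gamma\alpha}k\sum_i(1-\hat\pi(\theta_i|x_i))$. The Kullback--Leibler divergence between the Bernoulli laws with means $\frac12\pm\alpha$ is at most $16\alpha^2$. So flipping one sign changes the law of the data by a divergence of at most $32N\kappa\alpha^2/(kC)\le\frac12$. By Pinsker's inequality the total variation distance is at most $\frac12$. Hence $\bE[1-\hat\pi(\theta_i|x_i)]\ge\frac14$ for uniform $\theta$. Some instance therefore has expected gap at least $\gamma\alpha/4$. Since the gap is at most $2\gamma\alpha$, it is at least $\gamma\alpha/8\ge\alpha/16$ with probability at least $1/16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:single}}
\begin{proof}
Let $n=24N^2$ and $\cA=\{1,2,3\}$. The states are the initial state $x$, the elements of $Y_a=\{a\}\times[n]\times[n]$ for $a\in\cA$, two states $o$ and $o'$, and absorbing states $\mathsf{good}$ and $\mathsf{bad}$. The reward is the indicator of $\mathsf{good}$, and the cost is the indicator of $\mathsf{bad}$.

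An instance is specified by $i\in\cA$ and numbers $k_{a,l}\in[n]$ for $a\ne i$ and $l\in[n]$. For $a\ne i$, put $X_a=\{(a,l,k_{a,l}):l\in[n]\}$. The transitions are as follows.
\begin{itemize}[leftmargin=*]
\item At $x$, action $i$ leads to a uniform point of $Y_i$, and each action $a\ne i$ leads to a uniform point of $X_a$.
\item Points of the sets $X_a$ lead to $o'$. All other points of $Y=Y_1\cup Y_2\cup Y_3$ lead to $o$.
\item The state $o$ leads to $\mathsf{good}$. At $o'$, action $i$ leads to $\mathsf{good}$ and the other actions lead to $\mathsf{bad}$.
\end{itemize}
The distribution $\mu$ spreads mass $\frac14$ uniformly over each of $\{x\}\times\cA$, $Y\times\{1\}$, $\{(o,1)\}$ and $\{(\mathsf{good},1)\}$.

Let $\pi_i$ play $i$ at $x$ and $o'$, and $1$ elsewhere. It is optimal and has zero cost, and its ratio is at most $12$. Under $\pi_i$, both $o$ and $o'$ lead to $\mathsf{good}$. So $Q_0^{\pi_i}$, $Q_1^{\pi_i}$ and $w^{\pi_i}$ depend on $i$ but not on the numbers $k_{a,l}$. Collecting them over $i$ gives the required classes.

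A policy that uses the distribution $p$ at $x$ and $q$ at $o'$ reaches $\mathsf{bad}$ with probability $(1-p_i)(1-q_i)\ge1-p_i-q_i$. The average of this probability over $i$ is at least $\frac13$. The reward gap and the cost both equal $\gamma^3$ times this probability.

Fix $i$, and draw the $k_{a,l}$ independently and uniformly. Compare the data with a null model in which every action $a$ at $x$ leads to a uniform point of $Y_a$, and all of $Y$ leads to $o$. Each sample contains at most one state of $Y$. Couple the models so that they use the same parts of $\mu$, the same actions, and the same first two coordinates $(a,l)$ of these states. The indices $l$ are distinct except with probability at most $N^2/n$. Given distinct indices, the third coordinates are independent and uniform in both models, so they can be coupled too. The datasets then agree unless a state drawn from $\mu$ lies in some $X_a$, which has probability at most $N/n$. The total variation distance is therefore at most $2N^2/n=\frac1{12}$.

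The null model does not depend on $i$. Averaged over all instances, the learner thus reaches $\mathsf{bad}$ with probability at least $\frac13-\frac1{12}=\frac14$. Some instance attains this bound.
\end{proof}

\end{document}
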